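\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathbb{D}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\df}{\mathcal{D}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\tot}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Elementary proofs of generalization error estimates for PINNs\\ approximating unique continuation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishra and Molinaro bounded the generalization error of physics informed neural networks (PINNs) for conditionally stable inverse problems. We prove their abstract theorem at full strength in a few lines, by way of a sharper bound that can be attained. This proof condenses the original one. The deeper part of their argument is the verification of conditional stability, for which they quote results on quantitative unique continuation. For the Poisson, heat and Stokes equations, we derive stability from a single identity for harmonic functions, without Carleman estimates or frequency functions.
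\end{abstract}

\section{Introduction}
In a \emph{unique continuation} or \emph{data assimilation} problem, the initial or boundary data of a partial differential equation (PDE) are missing, and the solution has to be recovered from observations on a subdomain. \emph{Physics informed neural networks} (PINNs) \cite{Lag,RPK} approximate it by minimizing the residuals of the equation and of the observations at finitely many training points.

Why should this produce a small error elsewhere? Mishra and Molinaro answered this question for forward problems in \cite{MM1} and for unique continuation in \cite{MM}. The main result of the latter paper, Theorem 2.4, assumes a \emph{conditional stability estimate} and bounds the error by training and quadrature errors. In their examples, the assumption is checked by quoting \cite{ARRV} for the Poisson equation, \cite{Im} for the heat equation, \cite{BLR} for the wave equation and \cite{LUW} for the Stokes equation. Related error analyses are given in \cite{SZK,DMS,Nec}, and the subject is surveyed in \cite{DRM}.

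The aim of this article is to shorten the whole passage from the PDE to the error bound. We do so in two steps.
\begin{itemize}
\item We prove the abstract theorem with its original hypotheses, constants and exponents. A sharper bound follows by monotonicity alone, and one scalar inequality turns it into the published form. The ingredients are those of \cite{MM1,MM}, so this is a shorter proof and not a new method. Remark \ref{rem:sharp} shows how little there is left to remove.
\item We prove the stability assumption for three of the four examples, so that the resulting error bounds rest on textbook facts only. All three proofs start from one consequence of Green's identity. The main gain is for the heat equation, where we need no unique continuation estimate at the boundary.
\end{itemize}
Three of the concrete stability estimates in \cite{MM} do not hold as printed. We give counterexamples and prove corrected versions. The abstract theorem is not affected.

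Section \ref{sec:2} contains the abstract theorem and can be read on its own. Sections \ref{sec:3}, \ref{sec:4} and \ref{sec:5} treat the Poisson, heat and Stokes equations, and section \ref{sec:6} discusses limitations. Statement numbers for \cite{MM} refer to its arXiv version.

\section{The abstract framework}
\label{sec:2}
\subsection{The underlying inverse problem}
Let $\dom'\subset E\subset\dom\subset\R^{\bar d}$, and write $\dom_1=\dom$, $\dom_2=\dom'$. Fix $1\le p_x,p_1,p_2<\infty$, a Banach space $\hat X\subset L^{p_x}(\dom)$, and maps $\df:\hat X\to L^{p_1}(\dom_1)$ and $\map:\hat X\to L^{p_2}(\dom_2)$. The maps may be nonlinear and the functions vector valued. The inverse problem is
\begin{equation}\label{eq:inv}
\df(u)=f,\qquad \map(u)=g.
\end{equation}
As in \cite{MM}, we assume that for some $\tau_1,\tau_2\in(0,1]$ and all $u,v\in\hat X$,
\begin{equation}\label{eq:stab}
\|u-v\|_{L^{p_x}(E)}\le C_{pd}\Big(\|\df(u)-\df(v)\|_{L^{p_1}(\dom_1)}^{\tau_1}+\|\map(u)-\map(v)\|_{L^{p_2}(\dom_2)}^{\tau_2}\Big),
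\end{equation}
where $C_{pd}=C_{pd}(\|u\|_{\hat X},\|v\|_{\hat X})$. We need this only for the set $E$ on which the error is measured.

\subsection{Quadrature rules}
For $k=1,2$, let $Q_k$ be a quadrature rule on $\dom_k$ with $N_k$ nodes and nonnegative weights. We assume that, for some $\alpha_k>0$ and all $h$ in a class of \emph{admissible} integrands,
\begin{equation}\label{eq:quad}
\Big|\int_{\dom_k}h-Q_k(h)\Big|\le C_k(h)\,N_k^{-\alpha_k}.
\end{equation}
In \cite{MM} the two classes are called $\underline Y$ and $\underline Z$, and $C_k(h)$ depends on $h$ through its norm in the class.

\subsection{PINNs}
The \emph{residuals} of $u^*\in\hat X$ are $\res_1=\df(u^*)-f$ and $\res_2=\map(u^*)-g$. Its \emph{training errors} and \emph{generalization error} are
\[
\er_k=Q_k(|\res_k|^{p_k})^{1/p_k},\qquad \er_G=\|u-u^*\|_{L^{p_x}(E)}.
\]
A PINN is a neural network $u^*$ obtained by approximately minimizing a weighted sum of the $\er_k^{p_k}$, possibly with a penalty on its parameters. As was observed in \cite[Remark 2.9]{MM1}, the way in which $u^*$ was obtained plays no role in estimates of this kind.

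\subsection{The abstract estimate on the generalization error}
\begin{theorem}\label{thm:main}
Let $u\in\hat X$ solve \eqref{eq:inv}, and assume \eqref{eq:stab} and \eqref{eq:quad}. Let $u^*\in\hat X$ be such that both integrands $|\res_k|^{p_k}$ are admissible. Then, with $C_{pd}=C_{pd}(\|u\|_{\hat X},\|u^*\|_{\hat X})$ and $C_k=C_k(|\res_k|^{p_k})$,
\begin{align}
\er_G&\le C_{pd}\sum_{k=1}^2\big(\er_k^{p_k}+C_kN_k^{-\alpha_k}\big)^{\tau_k/p_k}\label{eq:sharp}\\
&\le C_{pd}\sum_{k=1}^2\big(\er_k^{\tau_k}+C_k^{\tau_k/p_k}N_k^{-\alpha_k\tau_k/p_k}\big).\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:inv}, the estimate \eqref{eq:stab} with $v=u^*$ reads $\er_G\le C_{pd}\sum_k(\int_{\dom_k}|\res_k|^{p_k})^{\tau_k/p_k}$. By \eqref{eq:quad}, the $k$-th integral is at most $\er_k^{p_k}+C_kN_k^{-\alpha_k}$, which gives \eqref{eq:sharp}. Then \eqref{eq:main} follows because, for $0<s\le1$ and $a,b>0$,
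\begin{equation}\label{eq:sub}
(a+b)^s=a(a+b)^{s-1}+b(a+b)^{s-1}\le a^s+b^s,
\end{equation}
the case $ab=0$ being trivial.
\end{proof}

The bound \eqref{eq:main} is exactly that of \cite[Theorem 2.4]{MM}. There, $(p_k,\tau_k,N_k,\alpha_k,C_k,\er_k)$ is written $(p_y,\tau_p,N_{int},\alpha,C_q,\er_{p,T})$ for $k=1$ and $(p_z,\tau_d,N_d,\alpha_d,C_{qd},\er_{d,T})$ for $k=2$.

\begin{remark}\label{rem:sharp}
The only auxiliary inequality in the proof, \eqref{eq:sub}, is itself a special case of the theorem. Take $E=\dom=(0,1)$, $\df=\mathrm{Id}$, $\map=0$, $g=0$, $p_x=p_1=1/s$ and $\tau_1=C_{pd}=1$. Use the midpoint rule, for which $C_k(h)=\|h''\|_\infty/24$ and $\alpha_k=2$, with one node. For
\[
u^*=0,\qquad u(y)=f(y)=\big(a+12b(y-\tfrac12)^2\big)^s,
\]
we find $\er_G=(a+b)^s$, $\er_1=a^s$, $C_1=b$ and $\er_2=C_2=0$. Thus \eqref{eq:sharp} is an equality, and the bound \eqref{eq:main} on $\er_G$ is \eqref{eq:sub}.
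\end{remark}

\begin{remark}
In the examples all $p_k$ equal $2$, there are two or three residuals, and their squares are assumed admissible. The same argument gives
\begin{equation}\label{eq:S}
\sum_k\|\res_k\|_{L^2(\dom_k)}\le\tot:=\sum_k\big(\er_k+C_k^{1/2}N_k^{-\alpha_k/2}\big).
\end{equation}
This can be inserted into any stability estimate with a nondecreasing modulus.
\end{remark}

\section{Poisson's equation}
\label{sec:3}
From now on, $D\subset\R^d$ is bounded, open and connected with smooth boundary, and $D'\subset D$ is open and nonempty. We write $\|v\|_A$ for the norm of $L^2(A)$. The constants $C,c>0$ and $\tau\in(0,1)$ depend only on the fixed sets involved and may change from line to line.

We use three standard estimates. By the mean value property, a harmonic function $h$ in $B_r(x)\subset\R^n$ satisfies
\begin{equation}\label{eq:mv}
|h(x)|+r|\nabla h(x)|\le C(n)\,r^{-n/2}\|h\|_{B_r(x)}.
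\end{equation}
Let $\delta$ denote the distance to the boundary. Integration along normals gives, for $\eta>0$,
\begin{align}
\|v\|_{\{\delta<\eta\}}&\le C\eta^{1/2}\|v\|_{H^1(D)}, && v\in H^1(D),\label{eq:strip}\\
\|v\|_{\{\delta<\eta\}}&\le C\eta\,\|\nabla v\|_{D}, && v\in H^1_0(D).\label{eq:strip0}
\end{align}

\subsection{The underlying inverse problem}
We seek $u\in H^1(D)$ with $-\Delta u=f$ in $D$ and $u=g$ in $D'$. All our stability estimates come from the following case of the three balls inequality. The identity behind it is classical and appears among the problems of \cite[Chapter 2]{GT}.

\begin{lemma}\label{lem:3b}
If $h\in L^2(B_{4r})$ is harmonic in a ball $B_{4r}\subset\R^n$, then the concentric balls satisfy
\begin{equation}\label{eq:3b}
\|h\|_{B_{2r}}^2\le\|h\|_{B_r}\|h\|_{B_{4r}}.
\end{equation}
\end{lemma}
\begin{proof}
Let the centre be $0$, and put $I(a,b)=\int_{|\omega|=1}h(a\omega)h(b\omega)\,d\omega$ for $0<a,b<4r$. Green's identity for the harmonic functions $h(a\,\cdot)$ and $h(b\,\cdot)$ on the unit ball says that $a\,\partial_aI=b\,\partial_bI$. So $I$ depends only on $ab$, and $I(2t,2t)=I(t,4t)$. Multiplying by $t^{n-1}$ and integrating over $(0,r)$, we get
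\[
\int_{B_r}h(2x)^2\,dx=\int_{B_r}h(x)h(4x)\,dx.
\]
Apply the Cauchy--Schwarz inequality and rescale. Both sides acquire the factor $2^{-n}$.
\end{proof}

The remaining arguments of this section, namely chaining balls and subtracting a particular solution, follow the standard scheme described in \cite{ARRV}.

\begin{theorem}\label{thm:loc}
Let $\Omega\subset\R^n$ be bounded, open and connected, and let $\emptyset\ne\Omega'\subset\Omega$ and $E\Subset\Omega$ be open. Every harmonic $h\in L^2(\Omega)$ and every $v\in H^1(\Omega)$ satisfy
\begin{align}
\|h\|_{H^1(E)}&\le C\|h\|_\Omega^{1-\tau}\|h\|_{\Omega'}^\tau,\label{eq:harm}\\
\|v\|_{H^1(E)}&\le C\|v\|_{H^1(\Omega)}^{1-\tau}\big(\|\Delta v\|_{H^{-1}(\Omega)}+\|v\|_{\Omega'}\big)^\tau.\label{eq:loc}
\end{align}
\end{theorem}
\begin{proof}
Choose a connected compact set $\Gamma\subset\Omega$ containing $E$ and a point $x_*\in\Omega'$. Choose $r$ with $4r<\dist(\Gamma,\partial\Omega)$ and $B_r(x_*)\subset\Omega'$. By compactness and connectedness, there is $m\ge1$ such that every $x\in\Gamma$ is reached from $x_*$ in $m$ steps of length at most $r$ through points of $\Gamma$.

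Normalize $\|h\|_\Omega=1$. For a step from $y$ to $y'$ we have $B_r(y')\subset B_{2r}(y)$, so \eqref{eq:3b} gives $\|h\|_{B_r(y')}\le\|h\|_{B_r(y)}^{1/2}$. Hence $\|h\|_{B_r(x)}\le\|h\|_{\Omega'}^\tau$ for all $x\in\Gamma$, with $\tau=2^{-m}$. Now \eqref{eq:mv} yields \eqref{eq:harm}.

Let $\eps$ be the sum in parentheses in \eqref{eq:loc}, so that $\eps\le C\|v\|_{H^1(\Omega)}$. By the Lax--Milgram lemma, $v=w+h$ with $h$ harmonic, $w\in H^1_0(\Omega)$ and $\|w\|_{H^1(\Omega)}\le C\eps$. Then $\|h\|_{\Omega'}\le C\eps$ and $\|h\|_{H^1(\Omega)}\le C\|v\|_{H^1(\Omega)}$, and \eqref{eq:loc} follows from \eqref{eq:harm}.
\end{proof}

To approach the boundary, we vary the radii geometrically. Fix $0<\rho\le1/4$ such that every point of $\partial D$ is touched from inside by a ball of radius $4\rho$. Set
\[
\gamma=\frac{\log2}{\log(3/2)},\qquad\text{so that}\quad 1<\gamma<\tfrac74\quad\text{because }(3/2)^7>2^4.
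\]
For a ball $\beta$, we write $2\beta$ and $4\beta$ for its concentric dilates.

\begin{lemma}\label{lem:chain}
Let $\Omega$ be $D$ or $D\times\R$, let $x\in\Omega$ and put $s=\min(\rho,\delta(x)/4)$. There are balls $\beta_0=B_s(x),\beta_1,\dots,\beta_m$ of radii $s_k=(3/2)^ks\le\rho$, with
\[
4\beta_k\subset\Omega,\qquad\beta_m\subset\{\delta>\rho\},\qquad 2^m\le s^{-\gamma},
\]
such that every harmonic $h$ in $\Omega$ that is square integrable on bounded subsets satisfies
\begin{equation}\label{eq:chain}
\|h\|_{\beta_0}\le\|h\|_{\beta_m}^{2^{-m}}\prod_{k=1}^m\|h\|_{4\beta_k}^{2^{-k}}.
\end{equation}
If $\Omega=D\times\R$, all the centres have the same last coordinate.
\end{lemma}
\begin{proof}
If $s=\rho$, take $m=0$. Otherwise $x=\xi+4s\nu$, where $\xi$ is a nearest boundary point and $\nu$ is the inner normal there. Let $m$ be maximal with $s_m\le\rho$, and let $\beta_k=B_{s_k}(\xi+4s_k\nu)$. Each $4\beta_k$ lies in the interior ball at $\xi$. On $\beta_m$ we have $\delta>3s_m>\rho$, and $2^m=(s_m/s)^\gamma\le s^{-\gamma}$.

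The centres of $\beta_k$ and $\beta_{k+1}$ are $2s_k$ apart, and $2\beta_{k+1}$ has radius $3s_k$. Hence $\beta_k\subset2\beta_{k+1}$, and \eqref{eq:3b} gives $\|h\|_{\beta_k}^2\le\|h\|_{\beta_{k+1}}\|h\|_{4\beta_{k+1}}$. Iteration yields \eqref{eq:chain}.
\end{proof}

\begin{theorem}\label{thm:glob}
Let $M,\eps>0$. If $\|v\|_{H^1(D)}\le M$ and $\|\Delta v\|_{H^{-1}(D)}+\|v\|_{D'}\le\eps$, then
\[
\|v\|_D\le CM\big(\log(2+M/\eps)\big)^{-1/4}.
\]
\end{theorem}
\begin{proof}
We may assume that $M=1$ and that $L=-\log\eps$ is large. Split $v=w+h$ as above. Then $\|w\|_D\le C\eps$, $\|h\|_{H^1(D)}\le C$, and $\|h\|_{\{\delta>\rho\}}\le e^{-cL}$ by \eqref{eq:harm}.

If $\delta(x)\ge L^{-1/2}$, then in Lemma \ref{lem:chain} we have $s\ge cL^{-1/2}$ and $2^{-m}\ge cL^{-7/8}$. So \eqref{eq:mv} and \eqref{eq:chain} give $|h(x)|\le CL^{d/4}e^{-cL^{1/8}}\le CL^{-1/4}$. On the remaining strip, the norm of $h$ is at most $CL^{-1/4}$ by \eqref{eq:strip}.
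\end{proof}

\subsection{PINNs and estimates on the generalization error}
For $u^*\in C^2(\overline D)$, the residuals are $-\Delta u^*-f$ on $D$ and $u^*-g$ on $D'$. Apply the two theorems to $v=u^*-u$ and use \eqref{eq:S}. With $M=\|u\|_{H^1(D)}+\|u^*\|_{H^1(D)}$ and $E\Subset D$, we obtain
\[
\|u-u^*\|_{H^1(E)}\le CM^{1-\tau}\tot^\tau,\qquad
\|u-u^*\|_{D}\le CM\big(\log(2+M/\tot)\big)^{-1/4}.
\]
By \eqref{eq:sub}, the first bound gives the local estimate of \cite[Lemma 3.3]{MM}.

\begin{remark}\label{rem:disc}
The global estimate in \cite[Theorem 3.1]{MM} has the $H^1(D)$ norm on its left-hand side. This is not possible. Let $D=B_1$ and $D'=B_{1/2}$ in $\R^2$, and let $v_k=\mathrm{Re}\,(x_1+ix_2)^k$. The harmonic functions $v_k/\|v_k\|_{H^1(D)}$ have norm one in $H^1(D)$ and tend to zero in $L^2(D')$.
\end{remark}

\section{The heat equation}
\label{sec:4}
\subsection{The underlying inverse problem}
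Write $D_T=D\times(0,T)$, $D'_T=D'\times(0,T)$, $\Sigma=\partial D\times(0,T)$ and
\[
W=L^2(0,T;H^1_0(D))\cap H^1(0,T;H^{-1}(D)).
\]
We seek $u\in W$ with $u_t-\Delta u=f$ in $D_T$ and $u=g$ in $D'_T$. No initial value is given.

We follow the route through a spectral inequality. It is due to Lebeau and Robbiano \cite{LR}, and we use the harmonic extension of \cite{JL} and the telescoping argument of Miller \cite{Mil}. The closest proof known to us is that of Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ}, which uses a three balls inequality up to the boundary and a Carleman inequality. For convex domains there is also a proof by a parabolic frequency function \cite{PW}.

Our shortcut is to stay inside $D$. A function of frequency at most $\lambda$ that vanishes on $\partial D$ has little mass within distance $c/\lambda$ of it. Reaching that distance with Lemma \ref{lem:chain} costs $e^{C\lambda^{7/4}}$, which is beaten by the dissipation $e^{-t\lambda^2}$.

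Let $\phi_j$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta\phi_j=\lambda_j^2\phi_j$ and $\lambda_j>0$.

\begin{lemma}\label{lem:spec}
There is $K\ge1$ such that, for all $\lambda\ge1$ and all $v=\sum_{\lambda_j\le\lambda}a_j\phi_j$,
\[
\|v\|_D\le e^{K\lambda^{7/4}}\|v\|_{D'}.
\]
\end{lemma}
\begin{proof}
We may assume that $\|v\|_D=1$ and that $D'$ is a ball. The function
\[
U(x,y)=\sum_{\lambda_j\le\lambda}a_j\phi_j(x)\frac{\sinh(\lambda_jy)}{\lambda_j}
\]
is harmonic in $D\times\R$, with $U=0$ and $\partial_yU=v$ at $y=0$. By orthogonality,
\begin{equation}\label{eq:U}
\|U\|_{D\times(-a,a)}\le e^{\lambda a}\quad(0<a\le1),\qquad\|U\|_{H^1(D\times(-1,1))}\le Ce^\lambda.
\end{equation}

\emph{Lower bound.} Since $\|\nabla v\|_D\le\lambda$, \eqref{eq:strip0} gives $\|v\|_{\{\delta<c/\lambda\}}\le1/2$. So there is $x\in D$ with $\delta(x)\ge c/\lambda$ and $|v(x)|\ge c$. Apply Lemma \ref{lem:chain} at $(x,0)$, where $c/\lambda\le s\le1/4$. By \eqref{eq:U}, $\|U\|_{4\beta_k}\le e^{4\lambda s_k}$. Moreover $\sum_{k\ge1}2^{-k}s_k\le3s$. Hence \eqref{eq:mv} and \eqref{eq:chain} give
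\[
c\,s^{(d+3)/2}\le\|U\|_{\beta_0}\le\|U\|_{\beta_m}^{2^{-m}}e^{12\lambda s}.
\]
Taking logarithms and using $2^m\le s^{-\gamma}$ and $1<\gamma<7/4$, we find
\begin{equation}\label{eq:low}
-\log\|U\|_{\beta_m}\le Cs^{-\gamma}\big(\lambda s+\log(1/s)\big)\le C\lambda^{\gamma}\log(2\lambda)\le C\lambda^{7/4}.
\end{equation}

\emph{Upper bound.} Fix a ball $G\Subset D'\times(0,1)$. The function $U_+=U\mathbf 1_{\{y>0\}}$ belongs to $H^1(D'\times(-1,1))$ and vanishes on $D'\times(-1,0)$. Its Laplacian is the functional $\psi\mapsto\int_{D'}v(x)\psi(x,0)\,dx$, whose $H^{-1}$ norm is at most $C\|v\|_{D'}$ by the trace inequality. So \eqref{eq:loc} and \eqref{eq:U} give
\[
\|U\|_G\le Ce^{(1-\tau)\lambda}\|v\|_{D'}^\tau.
\]
The ball $\beta_m$ lies in the fixed set $\{x\in D:\delta(x)>\rho\}\times(-\frac12,\frac12)$. We apply \eqref{eq:loc} again, now to $U$ on $D\times(-1,1)$ with observation set $G$. For a fixed $\tau'\in(0,1)$, this gives
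\[
\|U\|_{\beta_m}\le Ce^{(1-\tau')\lambda}\|U\|_G^{\tau'}\le Ce^\lambda\|v\|_{D'}^{\tau\tau'}.
\]
Comparison with \eqref{eq:low} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:obs}
Let $w(t)=e^{t\Delta}w_0$ be the Dirichlet heat flow of $w_0\in L^2(D)$. For $0<t\le T$ we have $\|w(t)\|_D\le C(t)\|w\|_{D'_T}$.
\end{lemma}
\begin{proof}
Put $O=\|w\|_{D'_T}$. Since $\|w(t)\|_D$ is nonincreasing, we may assume that $t\le1$. Let $\Pi$ be the orthogonal projection onto the span of the $\phi_j$ with $\lambda_j\le\lambda$. After replacing $K$ by $K+1$, Lemma \ref{lem:spec} and the triangle inequality give
\[
\|z\|_D\le e^{K\lambda^{7/4}}\big(\|z\|_{D'}+\|z-\Pi z\|_D\big),\qquad z\in L^2(D).
\]
Take $z=w(\sigma)$, where $\sigma\in(3t/4,t)$ is chosen with $\|w(\sigma)\|_{D'}\le2t^{-1/2}O$. Then
\[
\|w(t)\|_D\le e^{K\lambda^{7/4}}\big(2t^{-1/2}O+e^{-\lambda^2t/4}\|w(t/2)\|_D\big).
\]
Choose $\lambda=(1024K/t)^4$ and put $a=K(1024K)^7$. Then $K\lambda^{7/4}=a/t^7$ and $\lambda^2t/4=2a/(t/2)^7$. Thus $F(t)=e^{-2a/t^7}\|w(t)\|_D$ satisfies
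\[
F(t)\le e^{-a/t^7}\big(2t^{-1/2}O+F(t/2)\big)\le2tO+F(t/2).
\]
Since $F(t)\to0$ as $t\to0$, iteration gives $F(t)\le4tO$.
\end{proof}

\begin{theorem}\label{thm:heat}
Let $v\in W+C^2(\overline{D_T})$ with $v_t-\Delta v\in L^2(D_T)$, and put
$\eps=\|v_t-\Delta v\|_{D_T}+\|v\|_{D'_T}+\|v\|_\Sigma$.
For $0<\bar T<T$ and open $E\Subset D$,
\begin{equation}\label{eq:heat}
\|v\|_{D\times(\bar T,T)}+\|v\|_{C([\bar T,T];L^2(E))}+\|v\|_{L^2(\bar T,T;H^1(E))}\le C\eps.
\end{equation}
If $v\in W$, one may take $E=D$.
\end{theorem}
\begin{proof}
Write $v=w+z$ with $w(t)=e^{t\Delta}v(0)$, so that $z(0)=0$. Let $\psi$ solve $-\psi_t-\Delta\psi=z$ with $\psi=0$ on $\Sigma$ and at $t=T$. Standard parabolic regularity \cite[\S7.1.3]{Ev} gives $\|\psi_t\|_{D_T}+\|\psi\|_{L^2(0,T;H^2(D))}\le C\|z\|_{D_T}$. Integrating by parts, with $\partial_n$ the outer normal derivative, we get
\[
\|z\|_{D_T}^2=\int_{D_T}(v_t-\Delta v)\psi-\int_\Sigma v\,\partial_n\psi\le C\eps\|z\|_{D_T}.
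\]
Hence $\|z\|_{D_T}\le C\eps$ and $\|w\|_{D'_T}\le C\eps$. Lemma \ref{lem:obs} at time $\bar T/2$ now gives $\|v\|_{D\times(\bar T/2,T)}\le C\eps$.

Take a smooth cutoff $\chi$ that equals $1$ on $E\times[\bar T,T]$ and vanishes for $t\le\bar T/2$ and near $\Sigma$. Testing with $\chi^2v$ yields
\[
\tfrac12\|(\chi v)(t)\|_D^2+\int_0^t\|\nabla(\chi v)\|_D^2
=\int_0^t\!\!\int_D\Big[(v_t-\Delta v)\chi^2v+(\chi\chi_t+|\nabla\chi|^2)v^2\Big]\le C\eps^2.
\]
This bounds the other two norms. If $v\in W$, we can take $\chi$ to depend on $t$ only.
\end{proof}

\subsection{PINNs and estimates on the generalization error}
For $u^*\in C^2(\overline{D_T})$, the residuals are $u^*_t-\Delta u^*-f$ on $D_T$, $u^*-g$ on $D'_T$ and $u^*$ on $\Sigma$. By \eqref{eq:S}, the function $v=u^*-u$ has $\eps\le\tot$. So all three norms of $u^*-u$ in \eqref{eq:heat} are at most $C\tot$, with $C$ independent of $u$ and $u^*$.

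\begin{remark}
The statement of \cite[Theorem 4.1]{MM} allows $\bar T=0$, and allows $E=D$ for nonzero boundary values. Neither is possible. For $v=e^{-\lambda_j^2t}\phi_j$ we have $\eps\to0$ as $j\to\infty$, while $\|v(0)\|_D=1$ and $\|\nabla v\|_{D_T}^2\to1/2$. For the stationary solutions $v_k$ of Remark \ref{rem:disc}, $\eps$ stays bounded while $\|\nabla v_k\|_D^2=\pi k$.
\end{remark}

\section{The Stokes equation}
\label{sec:5}
\subsection{The underlying inverse problem}
With the sign convention of \cite{MM}, we seek $\mathbf u\in H^1(D;\R^d)$ and $p\in L^2(D)$ such that
\[
\Delta\mathbf u+\nabla p=\mathbf f\ \text{ and }\ \dv\mathbf u=f_d\ \text{ in }D,\qquad\mathbf u=\mathbf g\ \text{ in }D'.
\]
Stability estimates for Stokes systems are proved by Carleman inequalities in \cite{LUW,BCD}. For the system above, it is enough to use the classical observation behind the Papkovich--Neuber representation: in the absence of sources, $p$ and $\mathbf u+\frac12xp$ are harmonic.

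\begin{theorem}\label{thm:st}
Let $\mathbf v\in H^1(D;\R^d)$ and $q\in L^2(D)$. Put $\mathbf F=\Delta\mathbf v+\nabla q$ and $G=\dv\mathbf v$, assume that $\mathbf F\in L^2(D;\R^d)$, and let $\eps=\|\mathbf F\|_D+\|G\|_D+\|\mathbf v\|_{D'}$. For open $E\Subset D$,
\[
\|\mathbf v\|_{H^1(E)}+\inf_{\kappa\in\R}\|q-\kappa\|_E\le C\big(\eps+\|\mathbf v\|_D^{1-\tau}\eps^\tau\big).
\]
\end{theorem}
\begin{proof}
Place $D$ in a large torus, and extend $\mathbf F$ and $G$ by constants so that they have mean zero. Using Fourier series, define
\[
q_0=\Delta^{-1}\dv\mathbf F-G,\qquad\mathbf v_0=\Delta^{-1}(\mathbf F-\nabla q_0).
\]
Then $\Delta\mathbf v_0+\nabla q_0=\mathbf F$, $\dv\mathbf v_0=G$ and $\|\mathbf v_0\|_{H^1(D)}+\|q_0\|_D\le C\eps$. So $\mathbf z=\mathbf v-\mathbf v_0$ and $P=q-q_0$ solve the homogeneous system in $D$. Taking the divergence shows that $P$ is harmonic. Since $\Delta(xP)=2\nabla P$, the field $\mathbf h=\mathbf z+\frac12xP$ is harmonic too.

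Fix a ball $B\Subset D'$, and add a constant to $q$ so that $P$ vanishes at its centre. Let $\Omega\Subset D$ be a connected finite union of open balls containing $\overline E\cup\overline B$. For a fixed radial mollifier $\zeta$ of sufficiently small support, the mean value property gives
\[
\nabla P=\zeta*\nabla P=-(\Delta\zeta)*\mathbf z\quad\text{in }\Omega.
\]
Integrating along paths from the centre of $B$, we get
\[
\|P\|_B+\|\mathbf h\|_B\le C\|\mathbf z\|_{D'}\le C\eps,\qquad
\|P\|_\Omega+\|\mathbf h\|_\Omega\le C\|\mathbf z\|_D\le C(\|\mathbf v\|_D+\eps).
\]
Apply \eqref{eq:harm} to $P$ and to the components of $\mathbf h$. The claim follows from $\mathbf v=\mathbf v_0+\mathbf h-\frac12xP$, $q=q_0+P$ and \eqref{eq:sub}.
\end{proof}

\subsection{PINNs and estimates on the generalization error}
For $\mathbf u^*,p^*$ of class $C^2(\overline D)$, the residuals are $\Delta\mathbf u^*+\nabla p^*-\mathbf f$ and $\dv\mathbf u^*-f_d$ on $D$, and $\mathbf u^*-\mathbf g$ on $D'$. Theorem \ref{thm:st} and \eqref{eq:S} give, for $E\Subset D$,
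\[
\|\mathbf u-\mathbf u^*\|_{H^1(E)}+\inf_{\kappa\in\R}\|p-p^*-\kappa\|_E\le C\Big(\tot+\big(\|\mathbf u\|_D+\|\mathbf u^*\|_D\big)^{1-\tau}\tot^\tau\Big).
\]
This also controls the pressure, although only the velocity is observed.

\begin{remark}
The right-hand side printed in \cite[Theorem 6.1]{MM} vanishes when both sources do, so a nonzero constant velocity is a counterexample. The missing term $\|\mathbf u\|_{D'}^{2\tau}\|\mathbf u\|_D^{2(1-\tau)}$ does arise in the proof given there.
\end{remark}

\section{Discussion}
\label{sec:6}
The main theorem of \cite{MM} follows from its two hypotheses by monotonicity and one scalar inequality. For the Poisson, heat and Stokes equations, conditional stability follows in turn from Lemma \ref{lem:3b}. In these cases the entire argument, from the equation to the bound on the generalization error, is elementary. The following limitations remain.
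\begin{itemize}
\item For the abstract theorem alone, the simplification is modest. The original proof was already short, and ours has the same mechanism.
\item We do not simplify the wave equation. Its observability under the geometric control condition still rests on \cite{BLR}. Given that estimate, \eqref{eq:S} applies as in the other examples.
\item The stability proofs use constant coefficients, and we have not optimized their exponents. In particular, Lemma \ref{lem:spec} is known with $\lambda$ in place of $\lambda^{7/4}$ \cite{JL,AEWZ}. This loss affects only the constant in Theorem \ref{thm:heat}.
\item As in \cite{MM}, the bounds are a posteriori. They do not show that training makes the $\er_k$ small or keeps the $C_k$ bounded.
\end{itemize}

\end{document}
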